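# The number of values of a multivariate empirical distribution function needed for asymptotic sufficiency

Claude

*Autonomous unpublished manuscript*

An estimator that interpolates the empirical distribution function sees the sample only through the values of that function at $m$ points. We determine how large $m$ must be for these values to be asymptotically sufficient in Le Cam's sense, when the points are fixed in advance and placed in the best way. The $n$ observations lie in $[0,1]^d$, and their log-density belongs to a given Hölder ball of smoothness $\beta>d$. The necessary and sufficient condition is $m\gg n^{d/(2\beta)}$ if $\beta<2d$, and $m\gg n^{5d/(8\beta+4d)}(\log n)^{(d-1)/2}$ if $\beta>2d$. At $\beta=2d$ our two bounds differ by a factor $(\log n)^{3/2}$. The logarithm in the threshold is that of Roth's theorem on irregularities of distribution. For $d\ge2$, every product grid, including that of Tchebychev-Gauss points, requires a strictly larger power of $n$.

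AMS 2000 subject classifications: Primary 62B15, 62G30; secondary 11K38, 41A05.
Keywords and phrases: Empirical distribution function, Interpolation points, Asymptotic sufficiency, Le Cam deficiency, Discrepancy.

## 1. INTRODUCTION

Smooth estimators of a distribution function are often computed from a short list of counts. Let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $[0,1]^d$, and let $\widehat F_n(t)=n^{-1}\sum_i\mathbb 1\{X_i\le t\}$, the order being coordinatewise. The Bernstein estimators of Babu et al. [1] and Babu and Chaubey [2] use the values of $\widehat F_n$ on an equispaced grid. For $d=1$, Helali and Slaoui [7] proposed the Lagrange estimator

$$\widetilde F_{n,m}(x)=\sum_{j=1}^m\widehat F_n(t_j)\mathcal L_j(x),\tag{1}$$

where $\mathcal L_j(t_i)=\mathbb 1\{i=j\}$. They took for $t_j$ the Tchebychev-Gauss points, on the ground that these form the best grid.

Since (1) interpolates, it contains exactly the same information as the vector $(\widehat F_n(t_j))_{j\le m}$. Two questions therefore come before any study of bias or variance. How many points are needed for such an estimator to replace the sample without loss? Where should they be placed?

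For $d=1$ the vector of values is equivalent to a histogram. Multinomial approximation of experiments was studied by Müller [11] and by Luckhaus and Sauermann [9]. It is also a step in proofs of Nussbaum's equivalence [13] between density estimation and white noise (Carter [5], Brown et al. [3]). The closest results known to us are those of Carter [5] and Mariucci [10]. They imply that $m\gg n^{1/(2\beta)}+n^{1/3}$ equal cells are asymptotically sufficient for densities bounded below, of smoothness $1<\beta\le2$.

For $d\ge2$ the problem is of a different kind. The orthants $\{x\le t_j\}$ overlap and may cut the cube into about $m^d$ cells, while only $m$ counts are recorded. We know of no earlier sufficiency threshold for such data.

In this paper we find the threshold in every dimension, for log-densities of Hölder smoothness $\beta>d$, $\beta\ne2d$. Whatever the dimension, $o(n^{1/2})$ values suffice, and $o(n^{1/4})$ suffice if $\beta>2d$. By contrast, a product grid needs more points than there are observations when $d<\beta<d^2/8$. The optimal order is attained by corners of boxes built from point sets of small discrepancy.

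Several ideas are borrowed. We use the point sets of Davenport [6] and Roth [17], and Roth's orthogonal function method [16]. The link between discrepancy and approximation by indicators of boxes is described by Temlyakov [18]. Localization in two stages and the coupling of likelihood ratios follow Nussbaum [13]. Orthogonalization in order of resolution follows Reiß [15]. The comparison of Bayes risks follows Brown and Zhang [4] and Ray and Schmidt-Hieber [14]. The main new tool is Lemma A.3, which shows that arbitrary overlapping counts hardly detect Roth's test functions. It needs no normal approximation of the counts, and its last step is in the spirit of the polynomial method of Nisan and Szegedy [12].

Section 2 gives the assumptions and notations, and Section 3 the results. Section 4 compares the optimal points with product grids, and Section 5 concludes. All proofs are in Appendix A.

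## 2. ASSUMPTIONS AND NOTATIONS

Let $r$ be the largest integer strictly smaller than $\beta$. The norm $\|g\|_{C^\beta}$ is the sum of the supremum norms of the partial derivatives of $g$ of order at most $r$, and of the Hölder constants of exponent $\beta-r$ of those of order $r$. We fix $d\ge1$ and $M>0$, and assume the following.

$(\mathcal A_1)$ $f$ belongs to the class $\mathcal F$ of densities on $[0,1]^d$ with $\|\log f\|_{C^\beta}\le M$.

$(\mathcal A_2)$ $\beta>d$.

For a finite nonrandom set $T\subset[0,1]^d$, let $P^n_{f,T}$ be the law of $(\widehat F_n(t))_{t\in T}$. Let $P_f^n$ be the law of the sample, and $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$.

**Definition 2.1.** The deficiency of $T$ is

$$\delta_n(T)=\inf_{\mathcal K}\ \sup_{f\in\mathcal F}\ \mathrm{TV}\big(\mathcal KP^n_{f,T},P_f^n\big),$$

the infimum being over Markov kernels. A sequence $(T_n)$ is *asymptotically sufficient* if $\delta_n(T_n)\to0$.

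For any loss with values in $[0,1]$, any procedure based on the sample can be matched, up to an excess risk $\delta_n(T)$, by one based on the values of $\widehat F_n$ on $T$ (Le Cam [8]). Adding points to $T$ cannot increase $\delta_n(T)$.

We write $u_n\gg v_n$ for $u_n/v_n\to\infty$, and set

$$m_n^*=\begin{cases}n^{d/(2\beta)},& d<\beta<2d,\\[2pt] n^{5d/(8\beta+4d)}(\log n)^{(d-1)/2},&\beta\ge2d.\end{cases}\tag{2}$$

## 3. MAIN RESULTS

The first result provides sets of points that lose no information in the limit.

**Theorem 3.1 (Sufficient number of points).** *Assume $(\mathcal A_1)$ and $(\mathcal A_2)$. If $\beta\neq2d$ and $m_n\gg m_n^*$, there are sets $T_n$ of at most $m_n$ points such that $\delta_n(T_n)\to0$. If $\beta=2d$, the same holds when $m_n\gg m_n^*(\log n)^{3/2}$.*

The converse places no restriction on the positions of the points.

**Theorem 3.2 (Necessary number of points).** *Assume $(\mathcal A_1)$ and $(\mathcal A_2)$, and let $T_n$ be any finite nonrandom sets. If $|T_n|=O(m_n^*)$, then $\liminf_n\delta_n(T_n)>0$. If $|T_n|=o(m_n^*)$, then $\delta_n(T_n)\to1$. Both statements also hold along subsequences.*

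Hence, for $\beta>d$ and $\beta\ne2d$,

$$\inf_{|T|\le m_n}\delta_n(T)\to0\quad\Longleftrightarrow\quad m_n\gg m_n^*.$$

The tensor product versions of the Bernstein and Lagrange estimators obey a stronger lower bound.

**Proposition 3.3 (Product grids).** *Assume $(\mathcal A_1)$ and $(\mathcal A_2)$. If each $T_n$ is a Cartesian product of $d$ finite subsets of $[0,1]$, then Theorem 3.2 holds with $m_n^*$ replaced by $n^{d(d+4)/(8\beta+4d)}$.*

An informal count explains (2). The class has about $K=n^{d/(2\beta+d)}$ parameters visible above the noise, one group for each cube of volume $1/K$. With $N=m/K$ points in a cube, the smallest fraction of information lost there is the squared $L^2$ discrepancy $a\asymp N^{-2}(\log N)^{d-1}$. A loss $a$ in each of $K$ independent problems is detectable when $a\sqrt K$ stays away from zero. This gives the second line of (2). The first line comes from perturbations that fit between the points. For a product grid, $a$ is at least of order $N^{-2/d}$.

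## 4. COMPARISON WITH PRODUCT GRIDS

If $d\ge2$ and $\beta>d$, the exponent in Proposition 3.3 is strictly larger than both exponents in (2). Table 1 gives some values, computed from the formulas.

*Table 1. Exponent of $n$ in the number of points needed for asymptotic sufficiency*

| $d$ | $\beta$ | Best set of points | Any product grid (lower bound) |
|---|---|---|---|
| 2 | 3 | 0.333 | 0.375 |
| 2 | 5 | 0.208 | 0.250 |
| 4 | 9 | 0.227 | 0.364 |
| 10 | 11 | 0.455 | 1.094 |
| 10 | 21 | 0.240 | 0.673 |

The count in an axis-parallel box is determined by $2^d$ values of $\widehat F_n$, and each value is itself a box count. Theorems 3.1 and 3.2 therefore also give the number of box counts needed, when the boxes may overlap.

## 5. CONCLUSION

For log-densities of smoothness $\beta>d$, $\beta\ne2d$, we have found the exact order of the number of values of $\widehat F_n$ needed to retain the information in the sample. In dimension two or more, no choice of univariate nodes reaches this order through a tensor product.

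The range $\beta\le d$, the exact logarithm at $\beta=2d$, and points chosen from the data are not settled here. Our points and kernels depend on the class $\mathcal F$, and we make no claim about the cost of computing the kernels.

## APPENDIX A. PROOFS

Throughout, $n$ is large and $c,C$ are positive constants depending only on $d,\beta,M$. Boxes are axis-parallel, and $\Phi$ is the standard normal distribution function. We use the following notations.

- $b=\beta/d>1$, $k=2\lceil n^{1/(2\beta+d)}/2\rceil$, $K=k^d$ and $\lambda=n/K$. Thus $\lambda\asymp k^{2\beta}=K^{2b}$.
- The *base cubes* are the $K$ cubes of side $1/k$ that tile $[0,1]^d$.
- For a function $u$ on $[0,1]^d$ and a cube $U$, $[u]_U$ is the copy of $u$ on $U$ obtained by translating and dilating the variable. It vanishes outside $U$.
- $\mathcal P$ is the space of polynomials of degree at most $r$ in each variable.
- $\psi(x)=\prod_i\psi_0(x_i)$, where $\psi_0$ is smooth with compact support in $(0,1)$, $|\psi_0|\le1$, $\int\psi_0=0$, and $\psi_0(x)=x-1/2$ on $[1/4,3/4]$.
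- $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

The metric $H$ dominates TV and does not increase under kernels. Its square is jointly convex, and subadditive over products. We have $H^2(\mathcal N(x,I),\mathcal N(y,I))\le|x-y|^2/4$. Two normal laws on $\mathbb R^p$ with the same mean, whose covariances satisfy $(1-\tau)\Sigma\le\Sigma'\le(1+\tau)\Sigma$ with $\tau\le1/2$, have $H^2\le Cp\tau^2$.

We use two published results.

**(R)** (Davenport [6], Roth [17].) For every $N\ge2$ there are $z_1,\dots,z_N\in[0,1]^d$ with

$$\int_{[0,1]^d}\Big(\frac1N\sum_j\mathbb 1\{z_j\le u\}-u_1\cdots u_d\Big)^2du\le C\,\frac{(\log N)^{d-1}}{N^{2}}.$$

**(Z)** (Zhai [19], Theorem 1.1.) Let $Y_1,\dots,Y_N$ be i.i.d. centered vectors in $\mathbb R^p$ with $|Y_i|\le y$. They can be coupled with a centered normal vector $\xi$ of the same covariance so that

$$\mathbb E\Big|N^{-1/2}\sum_iY_i-\xi\Big|^2\le 25\,p\,y^2(1+\log N)^2/N.$$

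We first establish four lemmas. The first two serve for the upper bound, and the last two for the lower bounds.

**Lemma A.1.** *For $0<a\le1/2$ there is a family of at most $Ca^{-1/2}(\log(1/a))^{(d-1)/2}$ boxes in $[0,1]^d$, containing $[0,1]^d$ itself, and a linear map $Q_a$ from $\mathcal P$ into the span of their indicators, such that*

$$\|Q_aP-P\|_2^2\le a\|P\|_2^2,\qquad\|Q_aP\|_\infty\le C\|P\|_2 .$$

*Proof.* For $1\le s\le r$, the function $G_s(x)=(x+x^s)/2$ is an increasing bijection of $[0,1]$ with derivative at least $1/2$. The products $\prod_{i\in I}G_{s_i}(x_i)$, with $I\subset\{1,\dots,d\}$, form a basis of $\mathcal P$. Put $Q_a1=1$.

For $I\neq\emptyset$, apply (R) in dimension $|I|$ and substitute $u_i=G_{s_i}(x_i)$. This approximates the product by an average of $N$ indicators of boxes, with squared $L^2$ error at most $CN^{-2}(\log N)^{d-1}$. Extend linearly. Since $\mathcal P$ has fixed dimension, it suffices to take for $N$ a large constant multiple of $a^{-1/2}(\log(1/a))^{(d-1)/2}$. □

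**Lemma A.2.** *Let $\{0\}=V_{-1}\subset V_0\subset\dots\subset V_J$ be finite-dimensional subspaces of a Hilbert space. Let $\Pi$ be an orthogonal projection such that $\|v-\Pi v\|^2\le\alpha_l\|v\|^2$ for $v\in V_l$, where $\alpha_l\le1/4$. Then there is a linear isometry $O$ from $\Pi V_J$ onto $V_J$ such that*

$$\|O\Pi w-w\|\le4\alpha_l\|w\|\qquad\text{for } w\in V_l\ominus V_{l-1}.$$

*Proof.* Let $\Pi_{l-1}$ be the projection onto $\Pi V_{l-1}$. For $w\in V_l\ominus V_{l-1}$ and $v\in V_{l-1}$, orthogonality gives

$$|\langle\Pi w,\Pi v\rangle|=|\langle w-\Pi w,v-\Pi v\rangle|\le\alpha_l\|w\|\|v\|\le2\alpha_l\|w\|\|\Pi v\|.$$

Hence $\|\Pi_{l-1}\Pi w\|\le2\alpha_l\|w\|$. The map $Aw=(I-\Pi_{l-1})\Pi w$ therefore satisfies

$$(1-2\alpha_l)\|w\|^2\le(1-\alpha_l-4\alpha_l^2)\|w\|^2\le\|Aw\|^2\le\|w\|^2.$$

It is a bijection from $V_l\ominus V_{l-1}$ onto $\Pi V_l\ominus\Pi V_{l-1}$. Define $O$ on the latter space by $OA=(A^*A)^{1/2}$. These maps are isometries with mutually orthogonal domains and mutually orthogonal ranges, so together they define $O$. Finally,

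$$\|O\Pi w-w\|\le\|(A^*A)^{1/2}w-w\|+\|\Pi_{l-1}\Pi w\|\le4\alpha_l\|w\|.\qquad\square$$

Call a box $B=\prod_iI_i$ *empty* if its interior contains no point of $T$. An *atom* on $B$ is a function $u(x)=\prod_iu_i(x_i)$, where $u_i$ vanishes outside $I_i$, $|u_i|\le1$ and $\int u_i=0$.

**Lemma A.3.** *Let $|T|=m\geq 1$, and let $f\ge1/2$ be a density on $[0,1]^d$. Let $g=\sum_Bc_Bu_B$ be a finite real combination of atoms on empty boxes in $[0,1]^d$, with $\sum_B|c_B|\mathbb 1_B\le\eta$ almost everywhere. If $\eta\le c$, then $f+g$ is a density and*

$$\mathrm{TV}(P^n_{f,T},P^n_{f+g,T})\le C\eta\,m\log n+2/n.$$

*Proof.* Put $v(x)=(\mathbb 1\{x\le t\})_{t\in T}$. Let $B$ be empty, and let $x,y$ lie in its interior. For $e\in\{0,1\}^d$, let $z^e$ have coordinates $x_i$ where $e_i=0$ and $y_i$ where $e_i=1$. Write $\Delta\phi=\sum_e(-1)^{|e|}\phi(z^e)$. For $t\in T$,

$$\Delta\mathbb 1\{\cdot\le t\}=\prod_i\big(\mathbb 1\{x_i\le t_i\}-\mathbb 1\{y_i\le t_i\}\big)=0,$$

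since some $t_i$ lies outside the interior of $I_i$. Thus $\Delta\chi=0$ for every function $\chi=w\cdot v-w_0$ with $w\in\mathbb R^m$ and $w_0\in\mathbb R$.

Let $\bar\chi\in(-\pi,\pi]$ be $\chi$ reduced modulo $2\pi$. Then $\Delta\bar\chi\in2\pi\mathbb Z$, so that

$$|\Delta\bar\chi|\le(\Delta\bar\chi)^2\le2^d\sum_e\bar\chi(z^e)^2.$$

Also $|e^{\mathrm i\chi}-1-\mathrm i\bar\chi|\le\bar\chi^2/2$ and $\bar\chi^2\le C(1-\cos\chi)$. It follows that

$$|\Delta e^{\mathrm i\chi}|\le C\sum_e\big(1-\cos\chi(z^e)\big).$$

For an atom $u$ on $B$ and a bounded $\phi$, we have $\int\phi u=|B|^{-1}\int_B\int_Bu(x)\,\Delta\phi\,dx\,dy$. Indeed, each term with $e\ne0$ is free of some $x_i$ and integrates to zero. Each $z^e$ is uniform on $B$ when $x,y$ are independent and uniform. Therefore $|\int e^{\mathrm i\chi}u|\le C\int_B(1-\cos\chi)$. Summing over the boxes and using $f\ge1/2$, we obtain, with a constant $C_0\ge2$,

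$$\Big|\int e^{\mathrm i\chi}g\Big|\le C_0\,\eta\int(1-\cos\chi)f.\tag{3}$$

Let $\varphi_z(w)=\int e^{\mathrm iw\cdot v}(f+zg)$ for complex $z$, and put $\rho=1/(C_0\eta)$. We may assume $\rho\ge4$. Taking for $w_0$ an argument of $\varphi_0(w)$ makes the last integral in (3) equal to $1-|\varphi_0(w)|$. Hence, for all complex $|z|\le\rho$,

$$|\varphi_z(w)|\le|\varphi_0(w)|+\frac{|z|}{\rho}\big(1-|\varphi_0(w)|\big)\le1.$$

For $\mathbf j\in\{0,\dots,n\}^m$, the function

$$p_z(\mathbf j)=(2\pi)^{-m}\int_{[-\pi,\pi]^m}e^{-\mathrm iw\cdot\mathbf j}\varphi_z(w)^n\,dw$$

is thus a polynomial in $z$, bounded by $1$ on the disc $|z|\le\rho$. For real $z$ in this disc, $f+zg$ is a density, and $p_z(\mathbf j)$ is the probability under it that $\sum_iv(X_i)=\mathbf j$.

By Cauchy's estimates, the Taylor polynomial of degree $D$ approximates $p_z(\mathbf j)$ within $2^{-D}$ on $|z|\le\rho/2$. Take $D=\lceil(m+1)\log_2(n+1)\rceil$. There are at most $(n+1)^m$ values of $\mathbf j$. So for any set $A$ of values, $p_z(A)$ is within $1/n$ of a real polynomial $q$ of degree at most $D$ on $[-\rho/2,\rho/2]$.

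Since $p_z(A)$ is a probability there, $|q|\le2$ on this interval. Bernstein's inequality gives $|q'(z)|\le2D(\rho^2/4-z^2)^{-1/2}\le CD/\rho$ for $z\in[0,1]$. Hence $|p_1(A)-p_0(A)|\le CD/\rho+2/n$. □

**Lemma A.4.** *Let $\mathcal U$ be a set of $K/2$ base cubes. For $U\in\mathcal U$, let $\psi^U$ be a function on $[0,1]^d$ with*

$$\int\psi^U=0,\qquad|\psi^U|\le2,\qquad\tfrac12\|\psi\|_2^2\le\|\psi^U\|_2^2\le(1-a)\|\psi\|_2^2,$$

*where $a>0$. With $\kappa>0$ a small constant and $\varepsilon=\kappa\lambda^{-1/2}$, put, for $\theta\in\{-1,1\}^{\mathcal U}$,*

$$f_\theta=1+\varepsilon\sum_U\theta_U[\psi]_U,\qquad\tilde f_\theta=1+\varepsilon\sum_U\theta_U[\psi^U]_U .$$

*If $\max_\theta\mathrm{TV}(P^n_{f_\theta,T},P^n_{\tilde f_\theta,T})\to0$, then $\delta_n(T)\ge2\Phi(ca\sqrt K)-1-o(1)$.*

*Proof.* Since $\varepsilon\le C\kappa k^{-\beta}$, all $f_\theta$ lie in $\mathcal F$ when $\kappa$ is small. Give $\theta$ the uniform prior. Let the loss be $1$ if more than $t$ signs are estimated wrongly, and $0$ otherwise. Let $\mathcal R$ and $\tilde{\mathcal R}$ be the Bayes risks for a full sample from $f_\theta$ and from $\tilde f_\theta$. A sample from $\tilde f_\theta$ can be reduced to its values on $T$, and then turned into a sample from $f_\theta$ with error $\delta_n(T)+o(1)$. Hence $\tilde{\mathcal R}-\mathcal R\le\delta_n(T)+o(1)$.

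In both models the cube counts $n_U$ are independent of $\theta$, and $\max_U|n_U/\lambda-1|\le\lambda^{-1/2}\log n$ with probability tending to one. We condition on such counts. The posterior is a product over $U$. So the likelihood ratio test in each cube makes the number of errors stochastically smallest, and it is a Bayes rule for every $t$. Its errors are independent across cubes.

Let $u$ be $\psi$ or $\psi^U$. Under the density $1\pm\varepsilon u$, the variable $\log\{(1+\varepsilon u)/(1-\varepsilon u)\}$ is bounded by $C\varepsilon$. It has mean $\pm2\varepsilon^2\|u\|_2^2+O(\varepsilon^3)$ and variance $4\varepsilon^2\|u\|_2^2+O(\varepsilon^3)$. By the Berry-Esseen theorem, the error probability in the cube is

$$\Phi(-\kappa\|u\|_2)+O(\lambda^{-1/2}\log n)=\Phi(-\kappa\|u\|_2)+o(K^{-1/2}).$$

Put $p=\Phi(-\kappa\|\psi\|_2)$. The error probabilities are $p+o(K^{-1/2})$ in the first model, and at least $p+c_1a-o(K^{-1/2})$ in the second, for a constant $c_1>0$. Take $t=(p+c_1a/2)K/2$. The normal approximation of the binomial law gives $\mathcal R\le\Phi(-ca\sqrt K)+o(1)$ and $\tilde{\mathcal R}\ge\Phi(ca\sqrt K)-o(1)$. □

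### A.1 Proof of Theorem 3.1

**Step 1: the points.** Let $\omega=\omega_n\to\infty$ with $\omega\le\log n$. Put $R_l=2^{ld}$, let $J$ be the least integer with $R_J\ge\omega K^{1/(2b)}$, and write $R=R_J$. For $0\le l\le J$ set $a_l=a_0R_l^\gamma$, with the following choices.

- If $b<2$, take $a_0=R^{-\gamma}/40$, and $\gamma\in(b,2)$ such that $1+(1+\gamma)/(2b)<2b$. This is possible because $3/2+1/(2b)<2b$ for $b>1$.
- If $b>2$, take $a_0=\omega^{-2}K^{-1/2}$ and $\gamma\in(2,b)$.
- If $b=2$, take $a_0=\omega^{-2}K^{-1/2}/\log n$ and $\gamma=2$.

In each case $a_J\le1/40$ and $a_l\ge2a_{l-1}$. Summing geometric series gives

$$\mathcal E:=R^{-b}+\sum_{l=0}^Ja_lR_l^{-b}=o(K^{-1/2}).\tag{4}$$

Moreover,

$$KR\,(R+a_0^{-1})/\lambda\le n^{-c}.\tag{5}$$

Indeed, up to logarithms, $KR^2/\lambda$ is $K^{1+1/b-2b}$. Likewise $KR/(a_0\lambda)$ is $K^{1+(1+\gamma)/(2b)-2b}$ if $b<2$, and $K^{3/2+1/(2b)-2b}$ otherwise. All these exponents are negative.

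For each $l$, divide each base cube into $R_l$ equal subcubes, said to be of level $l$. In each of them place a copy of the boxes of Lemma A.1 with $a=a_l$. Let $T$ be the set of all corners of these boxes. The values of $\widehat F_n$ on $T$ determine all box counts almost surely, and

$$|T|\le CK\sum_{l=0}^JR_l\,a_l^{-1/2}\big(\log(1/a_l)\big)^{(d-1)/2}.$$

If $b<2$, the last term dominates and $|T|\le CKR\le C\omega m_n^*$. If $b>2$, the first term dominates and $|T|\le C\omega m_n^*$. If $b=2$, then $|T|\le C\omega m_n^*(\log n)^{3/2}$. So $|T|\le m_n$ when $\omega$ grows slowly enough.

**Step 2: reconstruction in one cube.** Rescale a base cube to $[0,1]^d$. Let $\nu$ be a known density on it with $1/2\le\nu\le2$, and let $N\asymp\lambda$. Consider $N$ observations from $\nu(1+h)$, where

$$\int h\nu=0,\qquad\|h\|_{C^\beta}\le\tau\le C\lambda^{-1/2}\log n.\tag{6}$$

We construct a kernel, depending on $\nu$ and $N$ but not on $h$, that turns the box counts into a sample with squared Hellinger error at most

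$$C\lambda\tau^2\mathcal E^2+o(1/K),\tag{7}$$

uniformly in $\nu$, $N$ and $h$. It is the composition of three kernels.

*(a) From the counts to a normal vector.* Consider the functions of Lebesgue integral zero that belong to $\mathcal P$ on each subcube of level $l$. These spaces increase with $l$. Choose a Lebesgue-orthonormal basis $(e_j)$ of the last one, adapted to this chain, and let $l(j)$ be the level at which $e_j$ appears. The basis has at most $CR$ elements.

Let $q_j$ be obtained by applying $Q_{a_{l(j)}}$ to $e_j$ on each subcube of level $l(j)$. Lemma A.1, applied to unit combinations of the $e_j$ of one level, gives $\sum_{l(j)=l}q_j(x)^2\le CR_l$. Since $\gamma>1$,

$$\sum_jq_j(x)^2/a_{l(j)}\le C/a_0.\tag{8}$$

From the counts and independent standard normal variables $\zeta_j$, form

$$Z_j=N^{-1/2}\sum_{i=1}^N\Big(q_j(X_i)-\int q_j\nu\Big)+a_{l(j)}^{1/2}\zeta_j .$$

Its mean is $\mu_j=\sqrt N\int q_jh\nu$. Let $\Sigma_h$ be the covariance matrix of $(q_j(X_1))_j$, and let $\Gamma=\mathrm{diag}(a_{l(j)})$. Apply (Z) to the centered vectors $(a_{l(j)}^{-1/2}q_j(X_i))_j$. By (8) and the convexity of $H^2$,

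$$H^2\big(\mathrm{law}(Z),\mathcal N(\mu,\Sigma_h+\Gamma)\big)\le CR(\log n)^2/(a_0\lambda).$$

A variance is a minimum of mean squared deviations, so $(1-\tau)\Sigma_0\le\Sigma_h\le(1+\tau)\Sigma_0$. Replacing $\Sigma_h$ by $\Sigma_0$ thus costs at most $CR\tau^2$. Both errors are $o(1/K)$ by (5).

*(b) Rotation.* Work in the orthogonal sum of $L^2(\nu)$ and a Euclidean space with orthonormal basis $(\iota_j)$. Put

$$\tilde q_j=\Big(q_j-\int q_j\nu\Big)\oplus a_{l(j)}^{1/2}\iota_j,$$

and let $\Pi$ project onto the span of the $\tilde q_j$. Their Gram matrix is $\Sigma_0+\Gamma$, and $\mu_j=\sqrt N\langle h,\tilde q_j\rangle$. A known linear map therefore sends $\mathcal N(\mu,\Sigma_0+\Gamma)$ to $\mathcal N(\sqrt N\,\Pi h,I)$ on the range of $\Pi$.

Let $V_l$ be the span of the functions $e_j-\int e_j\nu$ with $l(j)\le l$. If $v\in V_l$ has coefficients $(x_j)$, then $\|v\|^2\ge|x|^2/2$. By Lemma A.1 and the Cauchy-Schwarz inequality over the levels,

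$$\Big\|v-\sum_jx_j\tilde q_j\Big\|^2\le\Big(2\sum_{i\le l}a_i+a_l\Big)|x|^2\le10a_l\|v\|^2 .$$

Lemma A.2 applies with $\alpha_l=10a_l$.

Let $\bar h$ be the projection of $h$ on $V_J$, and $h_l$ its component in $V_l\ominus V_{l-1}$. Taylor's formula gives $\|h-\bar h\|\le C\tau R^{-b}$ and $\|h_l\|\le C\tau R_l^{-b}$. Project the normal vector onto $\Pi V_J$ and apply $O$. The result is normal on $V_J$ with identity covariance. Its mean differs from $\sqrt N\,\bar h$ by at most

$$\sqrt N\Big(\|h-\bar h\|+40\sum_la_l\|h_l\|\Big)\le C\sqrt\lambda\,\tau\mathcal E .$$

We have thus produced $\mathcal N(\sqrt N\,\bar h,I)$ with squared Hellinger error at most $C\lambda\tau^2\mathcal E^2$.

*(c) From the normal vector to a sample.* Since $\int h\nu=0$, the function $\bar h$ is the $L^2(\nu)$ projection of $h$ on $\mathcal P$ in each subcube of level $J$. Equivalence of norms on $\mathcal P$ gives $\|\bar h\|_\infty\le C\tau$. Samples of size $N$ from $\nu(1+h)$ and $\nu(1+\bar h)$ are then at squared Hellinger distance at most $C\lambda\tau^2R^{-2b}$. It suffices to produce the latter.

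Split $N$ into $\lceil(\log n)^2\rceil$ nearly equal group sizes. Our normal vector has the law of a sufficient statistic for independent vectors $\mathcal N(\sqrt s\,\bar h,I)$, one for each group, $s$ being the size of the group. So these vectors can be generated from it.

Fix a group, and note that $s\tau^2\le C$. Let $\mathbf v$ be the vector formed by an orthonormal basis of $V_J$, so that $|\mathbf v|^2\le CR$. Let $\vartheta$ be the coordinate vector of $\sqrt s\,\bar h$, so that $|\vartheta|\le C$. By (Z), there is a coupling $\mathbb P$ of an $s$-sample $(Y_i)$ from $\nu$ with a standard normal vector $\xi$ such that

$$\mathbb E\Big|s^{-1/2}\sum_i\mathbf v(Y_i)-\xi\Big|^2\le CR^2(\log n)^2/s.$$

Our kernel is the conditional law of $(Y_i)$ given $\xi$ under $\mathbb P$. It does not depend on $h$. Put

$$L=\prod_i\big(1+\bar h(Y_i)\big),\qquad\Lambda=\exp\big(\vartheta\cdot\xi-|\vartheta|^2/2\big).$$

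The law of $(Y_i)$ is the target under $L\,d\mathbb P$, and it is the output of the kernel under $\Lambda\,d\mathbb P$. So the squared Hellinger error is at most $\mathbb E(\sqrt L-\sqrt\Lambda)^2$.

We have

$$\log L=\vartheta\cdot s^{-1/2}\sum_i\mathbf v(Y_i)-\tfrac12\sum_i\bar h(Y_i)^2+O(s\tau^3),$$

and $\sum_i\bar h(Y_i)^2$ has mean $|\vartheta|^2$ and variance at most $Cs\tau^4$. Hence

$$\mathbb E(\log L-\log\Lambda)^2\le CR^2(\log n)^4/\lambda .$$

Every positive moment of $L$ and $\Lambda$ is bounded, because $s\tau^2\le C$. Also

$$(\sqrt L-\sqrt\Lambda)^2\le\max(L,\Lambda)\,\min\{1,(\log L-\log\Lambda)^2\}.$$

Splitting according to whether $\max(L,\Lambda)\le n^{\epsilon}$ gives, for any fixed $\epsilon>0$,

$$\mathbb E(\sqrt L-\sqrt\Lambda)^2\le Cn^\epsilon R^2(\log n)^4/\lambda+O(n^{-2}).$$

For $\epsilon$ small, the sum over the groups is $o(1/K)$ by (5). The triangle inequality for $H$ now gives (7).

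**Step 3: choice of $\nu$.** The counts $n_U$ of the base cubes are observed. They all lie in $[c\lambda,C\lambda]$ with probability tending to one, uniformly in $f$, and we condition on such values. The samples in different cubes are then independent. Since $k$ is even, the cubes can be grouped into adjacent pairs. We compute $\nu$ for a cube $U$ from the box counts of its partner $U'$.

Rescale both cubes to unit side, and let $\phi$ be the rescaled density, normalized by $\int_{U'}\phi=1$. On $U\cup U'$ we have $\|\phi-1\|_\infty\le C/k$, and a Taylor polynomial $P_0\in\mathcal P$ satisfies $\|\phi-P_0\|_{C^\beta}\le C\lambda^{-1/2}$.

Define $\widehat P\in\mathcal P$ by requiring, for all $P\in\mathcal P$, that $\int_{U'}\widehat P\,Q_{a_0}P$ equal the average of $Q_{a_0}P$ over the observations in $U'$. Since $\int_{U'}P\,Q_{a_0}P\ge\|P\|_2^2/2$, this linear system has a bounded inverse. By equivalence of norms on $\mathcal P$,

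$$\|\widehat P-\phi\|_{C^\beta(U)}\le C(\lambda^{-1/2}+|W_U|),$$

where $W_U$ is a centered average of $n_{U'}$ i.i.d. bounded vectors of fixed dimension. Thus $\mathbb E|W_U|^2\le C/\lambda$. By Hoeffding's inequality, $\max_U|W_U|\le\lambda^{-1/2}\log n$ with probability tending to one.

Take $\nu=\widehat P/\int_U\widehat P$ if this is defined and lies between $1/2$ and $2$ on $U$, and $\nu=1$ otherwise. On the last event, the density of the observations in $U$ is $\nu(1+h)$, where (6) holds with $\tau=\tau_U=C(\lambda^{-1/2}+|W_U|)$. The density $\nu$ takes finitely many values, so no question of measurability arises.

**Step 4: assembly.** Let $\mathbf X_1,\mathbf X_2$ be the samples in the first and second members of the pairs, and $\mathbf S_1,\mathbf S_2$ their box counts. Compute the densities $\nu$ from $\mathbf S_1$, and apply Step 2 to $\mathbf S_2$, independently in each cube. Call the output $\mathbf X_2'$. Conditioning on $\mathbf S_1$ and using (7) and (4), the total variation distance between $(\mathbf S_1,\mathbf X_2')$ and $(\mathbf S_1,\mathbf X_2)$ is at most

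$$o(1)+\Big(C\lambda\mathcal E^2\sum_U\mathbb E\tau_U^2+o(1)\Big)^{1/2}\le C\sqrt K\,\mathcal E+o(1)=o(1).$$

With the roles reversed, the same construction takes $(\mathbf S_1,\mathbf X_2)$ to within $o(1)$ of $(\mathbf X_1,\mathbf X_2)$. Compose the two kernels and put the $n$ resulting points in random order. All bounds are uniform over $\mathcal F$, so $\delta_n(T)\to0$. □

### A.2 Proof of Theorem 3.2

Write $T=T_n$ and $m=|T|=O(m_n^*)$. By adding points, we may assume $m\ge m_n^*/\log n$.

**The case $\beta\ge2d$.** At least half of the base cubes have at most $2m/K$ points of $T$ in their interior. Let $\mathcal U$ consist of $K/2$ of them. Let $j$ be the least integer with $2^{j-d}\ge4m/K$. Since $m/K=K^{1/4+o(1)}$, we have $j\asymp\log n$.

Rescale $U\in\mathcal U$ to $[0,1]^d$. Consider the integer vectors $(j_1,\dots,j_d)$ with $j_i\ge2$ and $\sum_ij_i=j$. Their number is of order $j^{d-1}$. For each of them, $[1/4,3/4]^d$ is tiled by $2^{j-d}$ dyadic boxes with sides $2^{-j_1},\dots,2^{-j_d}$. At least half of these boxes are empty.

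For each empty box $B$ so obtained, let $u_B$ be the product of the $\pm1$-valued Haar functions of its sides. The $u_B$ are mutually orthogonal atoms. Since $\psi_0$ has slope one on $[1/4,3/4]$, we have $|\int\psi u_B|=4^{-d}|B|^2$, with $|B|=2^{-j}$.

Let $g^U=\sum_Bc_Bu_B$ be the orthogonal projection of $\psi$ on their span. Then $|c_B|=4^{-d}2^{-j}$, and

$$\|g^U\|_2^2\asymp j^{d-1}4^{-j},\qquad\sum_B|c_B|\mathbb 1_B\le Cj^{d-1}2^{-j}\to0 .$$

The functions $\psi^U=\psi-g^U$ satisfy the conditions of Lemma A.4 with $a=c(\log n)^{d-1}K^2/m^2$.

The difference $\tilde f_\theta-f_\theta$ satisfies the conditions of Lemma A.3 with $\eta=C\lambda^{-1/2}(\log n)^{d-1}K/m$. Therefore

$$\max_\theta\mathrm{TV}(P^n_{f_\theta,T},P^n_{\tilde f_\theta,T})\le CK^{1-b}(\log n)^d+2/n\to0.$$

Since $a\sqrt K\asymp(m_n^*/m)^2$, Lemma A.4 gives

$$\delta_n(T)\ge2\Phi\big(c\,(m_n^*/m)^2\big)-1-o(1).$$

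Both assertions follow.

**The case $d<\beta<2d$.** Tile $[0,1]^d$ by cubes of side $1/k'$, where $k'=\lceil(2m)^{1/d}\rceil$. At least half of them are empty. For $s\in[0,1]$ put

$$f_s=1+s\kappa\,k'^{-\beta}\sum_{U\text{ empty}}[\psi]_U .$$

These densities lie in $\mathcal F$ if $\kappa$ is small, and each $[\psi]_U$ is an atom. By Lemma A.3,

$$\sup_s\mathrm{TV}(P^n_{f_s,T},P^n_{f_0,T})\le Cm^{1-b}\log n+2/n\to0.$$

So the outputs of any kernel under all the $f_s$ are within $o(1)$ of a single law. On the other hand, $nH^2(f_s,f_{s'})\ge c(s-s')^2nm^{-2b}$, whence

$$\mathrm{TV}(P^n_{f_s},P^n_{f_{s'}})\ge1-\exp\{-c(s-s')^2(m_n^*/m)^{2b}\}.$$

Taking $s=0$ and $s'=1$ gives $\liminf\delta_n(T)>0$.

If $m=o(m_n^*)$, fix an integer $p$. The laws $P^n_{f_s}$ for $s=1/p,2/p,\dots,1$ are asymptotically carried by disjoint sets. A single law gives mass at most $1/p$ to one of these sets. Hence $\liminf\delta_n(T)\ge1-1/p$ for every $p$.

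Both cases apply unchanged along subsequences. □

### A.3 Proof of Proposition 3.3

Let $m=|T|$. One factor of $T$, say the first, has at most $m^{1/d}$ points. Put $p=\max(m^{1/d},k\log n)$, and add to this factor all multiples of $1/(k\lceil p/k\rceil)$. This divides $[0,1]$ into at most $3p$ intervals, each contained in one of the $k$ intervals $[i/k,(i+1)/k]$. Averaging a density in $x_1$ over the small intervals does not change the law of $(\widehat F_n(t))_{t\in T}$.

At least half of the $k$ intervals contain at most $6p/k$ small intervals. Let $\mathcal U$ consist of the base cubes lying over $k/2$ of them. For $U\in\mathcal U$, let $\psi^U$ be the corresponding average of $\psi$ in rescaled coordinates. It is an orthogonal projection of $\psi$.

The rescaled intervals have length at most $1/\log n$, so $\|\psi-\psi^U\|_2\to0$ uniformly. They cut $[1/4,3/4]$ into at most $6p/k$ pieces, whose lengths $\ell_i$ sum to $1/2$. By convexity,

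$$\|\psi-\psi^U\|_2^2\ge c\sum_i\ell_i^3\ge c\,(k/p)^2 .$$

Lemma A.4 applies with $a=c(k/p)^2$, and yields

$$\delta_n(T)\ge2\Phi\big(c\,k^{2+d/2}/p^2\big)-1-o(1).$$

Finally, $k^{d(1+d/4)}\asymp n^{d(d+4)/(8\beta+4d)}$ and $k\log n=o(k^{1+d/4})$. Both assertions follow. □
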